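# Distribution-Free Design of Strategy-proof Assignment Mechanisms from Sublinearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sampled type profiles are needed to design a strategy-proof assignment mechanism that approximates a target rule. Narasimhan and Parkes fit agent-independent prices to the sample and then repair infeasibility by a local transform. For $n$ agents, $N$ samples and Natarajan dimension $D$, their repair costs $\widetilde O(\alpha D\sum_i|\Theta_i|/N)$, where $\Theta_i$ is the type space of agent $i$ and $\alpha$ measures the smoothness of the type distribution. We give a new local transform whose cost is $\widetilde O(\sqrt n\,D/N)$ for every distribution. The bound does not depend on the type spaces, which may be countably infinite, and is sublinear in the number of agents. The resulting randomized mechanism is exactly strategy-proof and always feasible. A deterministic version attains the same bound up to a factor logarithmic in the size of the type spaces. The results hold with and without money, and for any bounded objective that is additive across agents.

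## 1 INTRODUCTION

A designer often knows which assignment she would like at each profile of preferences, but has no strategy-proof mechanism that produces it. Narasimhan and Parkes [1] proposed to learn such a mechanism from examples. The designer supplies a class of rules in which each agent chooses from prices that its own report cannot affect. These rules have the right incentives, but may give one item to several agents. Excluding this everywhere takes one constraint per type profile, exponentially many in all. Their method therefore imposes feasibility on the sample alone, and applies a transform of Hashimoto [2] that cancels allocations near an infeasible profile.

Their main result [1, Theorem 2] assumes that the probabilities of two profiles differing in one report are within a factor $\alpha$. It bounds the excess error over the best feasible rule in the class by

$$\widetilde O\left(\sqrt{\frac DN}+\frac{\alpha D}{N}\sum_{i=1}^n|\Theta_i|\right).$$

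The first term is the usual estimation error, which one would also incur by imposing all the constraints. The second is the price of checking feasibility only locally. It has three drawbacks:

1) It requires full support, and $\alpha$ is large as soon as some type is rare.
2) It is linear in the number of types, which is $m!$ when agents rank $m$ items.
3) It is linear in the number of agents, although the error is an average over agents.

*Can feasibility be enforced locally without these costs?*

We remove the first two and reduce the third to a square root. The estimation term stays the same, and the second term changes as follows, where $K=\max_i|\Theta_i|$.

| | Mechanism | Distribution | Type spaces | Cost of feasibility |
|---|---|---|---|---|
| [1, Theorem 2] | deterministic | $\alpha$-smooth | finite | $\widetilde O(\alpha D\sum_i\lvert\Theta_i\rvert/N)$ |
| Theorem 3 | deterministic | any | finite | $\widetilde O(\sqrt n\,D\ln(2K)/N)$ |
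| Theorem 4 | randomized | any | countable | $\widetilde O(\sqrt n\,D/N)$ |

Throughout, $\widetilde O$ hides logarithmic factors in $n,m,N,D$ and $1/\delta$. It never hides a dependence on the type spaces or the distribution.

Our procedures remain local. They inspect only profiles that differ from a sampled or reported profile in at most four coordinates. This is a polynomial overhead relative to [1], whose transform varies one coordinate. Some change of procedure is unavoidable: Example 1 shows that the original one can need order $nK$ samples even when $\alpha=D=1$.

The main idea is to decide which party to a conflict should give way. An agent that conflicts with more than $\sqrt n$ others at nearby profiles gives way itself. Otherwise, its opponents do. If this cancels many allocations, then a random group of about $\sqrt n$ agents is likely to contain a conflict. But the rules of such a group have total dimension only about $\sqrt n D$, so their lack of conflicts on the sample generalizes quickly.

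### 1.1 RELATED WORK

The closest work is [1], and we know of no later improvement of its bound. Other methods for learning exactly strategy-proof mechanisms rely on more structure. GemNet [3] adjusts learned menu prices on a grid of values and extends feasibility by a Lipschitz argument. Maruo et al. [4] learn within a family of serial dictatorships.

Feasibility near a sampled profile resembles adversarial robustness. Attias, Kontorovich and Mansour [5] showed that a finite perturbation set costs a factor logarithmic in its size. Montasser, Hanneke and Srebro [6] showed that proper learners can fail for unrestricted perturbations. Recently, Montasser [7] and Hanneke and Shaeiri [8] obtained optimal perturbation-independent rates by bagging. We use the random half-samples of [8], and Lemma 10 adapts the leave-one-out arguments of these two papers.

These results do not give our bounds. Applied to the infeasibility of a whole outcome rule, they involve a dimension of order $nD$. Moreover, [7, 8] aggregate by majority vote, which need not preserve strategy-proofness.

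We also borrow three classical ideas. Treating high-degree vertices separately comes from vertex cover algorithms [9, 10]. Catching an edge with $\sqrt n$ random vertices underlies the bound of Katz and Trevisan [11] for two-query locally decodable codes. Scaling down a truthful fractional allocation and decomposing it into feasible ones follows Lavi and Swamy [12].

**Organization.** Sections 2 and 3 set up the problem. Section 4 describes the procedures, and Section 5 proves the sample complexity bounds and a lower bound. Section 6 gives applications.

## 2 PROBLEM SETTING

There are $n\ge2$ agents and $m$ items. Each agent receives an element of $Y=[m]\cup\{\phi\}$, where $\phi$ means no item. We write $M=m+1$. An assignment $y\in Y^n$ is *feasible* if no item appears twice.

Agent $i$ has a private type in a finite or countable set $\Theta_i$, and $\Theta=\prod_i\Theta_i$. A type determines a preference over *results*. A result is an element of $Y$, together with a payment if the setting has money.

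A deterministic mechanism is *strategy-proof* if, whatever the others report, each agent weakly prefers its result under a truthful report to its result under any other. For a randomized mechanism, we require the truthful lottery over results to first-order stochastically dominate the lottery from any other report. Truthfulness is then a dominant strategy under any attitude to risk. A mechanism is *feasible* if every assignment it can output, at every profile, is feasible.

Profiles are drawn from an unknown distribution $\mathcal D$, which may correlate the agents. We allow any loss of the form

$$\ell(\theta,y)=\frac1n\sum_{i=1}^n\ell_i(\theta,y_i),\qquad \ell_i(\theta,y_i)\in[0,1].$$

The Hamming distance to a target rule $g$, used in [1], is the case $\ell_i(\theta,o)=\mathbf 1(o\ne g_i(\theta))$. Let $\operatorname{err}(f)=\mathbf E[\ell(\theta,f(\theta))]$, where the expectation covers $\theta\sim\mathcal D$ and any randomness of $f$. The designer observes i.i.d. profiles $S=(\theta^1,\dots,\theta^N)$ and the loss functions at these profiles. We write $\operatorname{err}_S$ for the average loss on $S$.

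## 3 AGENT-INDEPENDENT RULES AND THEIR CONFLICTS

As in [1], the designer supplies a class $\mathcal F_i$ of *agent-independent* functions $f_i:\Theta\to Y$ for each agent. With money, $f_i$ selects a utility-maximizing option at prices determined by $\theta_{-i}$, and the agent pays that price. Without money, it selects a favorite option from a set determined by $\theta_{-i}$. Ties may be broken arbitrarily. We use only the consequence that agent $i$ cannot gain by misreporting under $f_i$.

Let $\mathcal F=\prod_i\mathcal F_i$, and let $\mathcal F_{\rm SP}$ consist of the rules in $\mathcal F$ that are feasible everywhere. Following [1], we assume $\mathcal F_{\rm SP}\neq\varnothing$ and compete with

$$\mathrm{OPT}=\inf_{f\in\mathcal F_{\rm SP}}\operatorname{err}(f).$$

**Withdrawals.** To *withdraw* an agent is to give it $\phi$ and charge it nothing. Suppose the decision to withdraw $i$ depends only on $\theta_{-i}$. Then $i$ still cannot gain by misreporting, because for each $\theta_{-i}$ it faces either $f_i$ or a constant result.

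**Neighborhoods.** Let $B_r(\theta)$ be the set of profiles that differ from $\theta$ in at most $r$ coordinates. Define

$$L_i(\theta)=\{z:z_{-i}=\theta_{-i}\},\qquad L_i^+(\theta)=\{z:z_{-i}\text{ and }\theta_{-i}\text{ differ in at most two coordinates}\}.$$

Both sets depend only on $i$ and $\theta_{-i}$. For all agents $i,j$,

$$L_i(\theta)\subseteq B_1(\theta),\qquad L_i^+(\theta)\subseteq B_3(\theta),\qquad B_1(\theta)\subseteq L_j^+(z)\ \text{ whenever }z\in B_1(\theta).\tag{1}$$

For finite type spaces, $|B_r(\theta)|\le(nK)^r$.

**Conflicts.** Distinct agents $i,j$ *conflict at $z$ under $f$* if $f_i(z)=f_j(z)\ne\phi$. For $Z\subseteq\Theta$, the *conflict graph* $G_f(Z)$ has vertex set $[n]$ and joins two agents if they conflict at some $z\in Z$.

## 4 A LOCAL STATISTICAL FRAMEWORK

**Step I: Optimization with Neighborhood Constraints.** Solve

$$\min_{f\in\mathcal F}\ \operatorname{err}_S(f)\quad\text{s.t. } f(z)\text{ is feasible for all }z\in B_3(\theta^k),\ k\in[N].\tag{2}$$

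Every rule in $\mathcal F_{\rm SP}$ meets the constraints. The objective takes finitely many values, so a minimizer exists.

**Step II: Hub Transform.** Given $f\in\mathcal F$, we say that:

- agent $j$ is a *hub at $z$* if its degree in $G_f(L_j^+(z))$ exceeds $\sqrt n$;
- agent $i$ is *exposed at $z$* if it conflicts at $z$ with an agent that is not a hub at $z$.

At a profile $\theta$, the mechanism $\mathbb H[f]$ withdraws agent $i$ if $i$ is a hub at $\theta$ or is exposed at some $z\in L_i(\theta)$. All other agents keep their results under $f$. Running $\mathbb H[f]$ at $\theta$ requires the values of $f$ only on $B_4(\theta)$.

**Theorem 1.** *For every $f\in\mathcal F$, the mechanism $\mathbb H[f]$ is feasible and strategy-proof.*

*Proof.* Both conditions for withdrawing $i$ depend only on $\theta_{-i}$, which gives strategy-proofness. Suppose $i$ and $j$ conflict at $\theta$. If $j$ is a hub at $\theta$, then $j$ is withdrawn. Otherwise $i$ is exposed at $\theta\in L_i(\theta)$, and $i$ is withdrawn. □

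To remove all dependence on the type spaces, we run these steps on an ensemble of rules and replace each neighborhood by a small subset.

**Step I′: Bagging.** Fix a solver for (2) whose output depends only on the multiset of input profiles. On empty input it returns a fixed rule of $\mathcal F$. Let $\mu_S$ be the distribution of its output on $S_I=(\theta^k)_{k\in I}$, where $I$ is a uniformly random subset of $[N]$.

**Step II′: Hub Transform with Witnesses.** Let $\mu$ be a finitely supported distribution on $\mathcal F$. For any events $(E_z)_{z\in Z}$ in $\mathcal F$ and any $\eta>0$, there is a set $W\subseteq Z$ with

$$|W|\le1/\eta,\qquad \mu\Big(E_z\setminus\bigcup_{w\in W}E_w\Big)\le\eta\quad\text{for all }z\in Z.\tag{3}$$

To build it, start from $W=\varnothing$ and repeatedly add the first $z$, in a fixed enumeration of $\Theta$, that violates the second inequality. Each addition covers new mass greater than $\eta$, so there are at most $1/\eta$ additions. We call $W$ the *$\eta$-witness set* of the family.

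Set $\tau=1/(nN)$ and $\sigma=1/(n^6N^3)$, and proceed as follows.

1. For each $i\ne j$, take the $\sigma$-witness set of the events $\{f: i,j\text{ conflict at }w\}$, $w\in L_j^+(z)$. Let $V_j(z)$ be the union of these sets over $i$.
2. Under $f$, agent $j$ is now called a *hub at $z$* if its degree in $G_f(V_j(z))$ exceeds $\sqrt n$. Exposure is defined as before, using this notion of hub.
3. Let $W_i(\theta)$ be the $\tau$-witness set of the events $\{f:i\text{ is exposed at }z\}$, $z\in L_i(\theta)$.
4. Obtain $f^\circ$ from $f$ by withdrawing $i$ at $\theta$ if $i$ is a hub at $\theta$ or is exposed at some $z\in W_i(\theta)$.
5. Give agent $i$ the following marginal lottery. With probability $N/(N+1)$, it receives its result under $f^\circ$ for $f\sim\mu$. Otherwise it is withdrawn.

**Theorem 2.** *There is a feasible, strategy-proof randomized mechanism $\mathbb H'[\mu]$ with these marginal lotteries.*

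*Proof.* Fix $\theta$ and an item $o$. Suppose $f^\circ$ gives $o$ to two or more agents at $\theta$. None of them is a hub at $\theta$, so each is exposed at $\theta$. Yet each such agent $i$ is exposed at no point of $W_i(\theta)$. By (3), for a fixed $i$ this has $\mu$-probability at most $\tau$. The expected number of agents receiving $o$ under $f^\circ$ is therefore at most $1+n\tau=(N+1)/N$.

It follows that the agent–item probabilities in step 5 have all row and column sums at most one. By the Birkhoff–von Neumann theorem, they are the marginals of a lottery over feasible assignments. Draw an assignment from this lottery. If there is money, draw each agent's payment from its conditional distribution in step 5, given its assigned option.

The sets $V_i(\theta)$ and $W_i(\theta)$ do not depend on $\theta_i$, so neither does the withdrawal of $i$ in $f^\circ$. Truthful reporting is thus optimal for $i$ under every $f^\circ$. Its lottery is a mixture of these rules and a constant result, with weights that do not depend on the reports. This gives stochastic dominance. □

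The next two examples show that the procedure of [1] has to change. Hashimoto's transform $\mathbb T$, used there, withdraws $i$ at $\theta$ whenever $f$ is infeasible somewhere on $L_i(\theta)$.

In both examples $m=n$, the loss is Hamming, and the target gives item $i$ to agent $i$. Agents are indifferent among items, so every function into $[m]$ is agent-independent. Each $\mathcal F_i$ contains the constant function $i$, so $\mathrm{OPT}=0$. At any profile, at most one member of $\mathcal F_i$ takes a value other than $i$. This forces Natarajan dimension at most one (Definition 1), since shattering two profiles requires two distinct functions for each of two labels at the first profile.

**Example 1.** *The procedure of [1] can need more than $nK/2$ samples when $\alpha=D=1$.* Let $n\ge4$ be a power of two, let $K$ be even, and let $\mathcal D$ be uniform on $\mathbb Z_K^n$. Let $a(\theta)\in[n]$ be encoded by the parities of the first $\log_2n$ reports, and let $s(\theta)=\sum_i\theta_i\in\mathbb Z_K$. For each $c\in\mathbb Z_K$, add to $\mathcal F_j$ the function that selects the item of agent $j+1$ (cyclically) on the cell $\{a=j,\ s=c\}$, and item $j$ elsewhere.

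If $N\le nK/2$, at least half the agents $j$ have an unsampled cell. Choose the corresponding functions for them and constants for the rest. This rule is feasible on the sample and has zero sample error. But whenever $a(\theta)$ is one of these agents, $\mathbb T$ withdraws every agent $i>\log_2n$. The error is at least $1/4$.

**Example 2.** *Even with neighborhood constraints, $\mathbb T$ can need more than $n/2$ samples.* Let $n\ge7$ and $\Theta_i=[n]$. Under $\mathcal D$, all agents share one uniformly random type. Add to $\mathcal F_j$ the function that selects the item of agent $j+1$ when a strict majority reports $j$, and item $j$ otherwise. Choosing this function exactly for the unsampled $j$ solves (2). For $N\le n/2$, the transform $\mathbb T$ then withdraws everyone with probability at least $1/2$.

## 5 SAMPLE COMPLEXITY GUARANTEE

**Definition 1 (Natarajan dimension).** The class $\mathcal F_i$ *shatters* $Z\subseteq\Theta$ if one can choose two distinct labels at each $z\in Z$ so that all $2^{|Z|}$ selections between them are realized by members of $\mathcal F_i$. Its Natarajan dimension is the largest size of a shattered set.

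Let $D\ge1$ bound this dimension for every $\mathcal F_i$. Natarajan's lemma [13, Lemma 29.4] states that

$$\mathcal F_i\text{ has at most }(sM^2)^D\text{ restrictions to any set of at most }s\text{ profiles}\qquad(s\ge1).\tag{4}$$

**Theorem 3 (Deterministic mechanism).** *Suppose $|\Theta_i|\le K$ for all $i$. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every solution $\hat f$ of (2) satisfies*

$$\operatorname{err}(\mathbb H[\hat f])\le\mathrm{OPT}+O\left(\sqrt{\frac{D\ln(MN)+\ln(2/\delta)}N}+\frac{\sqrt n\,D\ln(nKMN)+\ln(2/\delta)}N\right).$$

**Theorem 4 (Randomized mechanism).** *Let the type spaces be finite or countable, and let $\mathcal D$ be arbitrary.*

*(a) In expectation over the sample,*

$$\mathbf E\big[\operatorname{err}(\mathbb H'[\mu_S])\big]\le\mathrm{OPT}+O\left(\sqrt{\frac{D\ln(MN)}N}+\frac{\sqrt n\,D\ln(nMN)}N\right).$$

*(b) For finite type spaces, the same bound holds with $\mu_S$ replaced by the empirical distribution of $\operatorname{poly}(n,N,\ln K)$ independent draws from it.*

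*(c) Running either version on $\lceil\log_2(2/\delta)\rceil$ disjoint batches of the sample, and selecting a mechanism on one further batch, gives with probability at least $1-\delta$ an error of at most*

$$\mathrm{OPT}+\widetilde O\left(\sqrt{\frac DN}+\frac{\sqrt n\,D}N\right).$$

Thus $\widetilde O(D/\epsilon^2+\sqrt nD/\epsilon)$ samples suffice for excess error $\epsilon$. Up to logarithms, the cost of feasibility falls below the estimation error once $N\ge nD$. The corresponding threshold in [1] is $\alpha^2(\sum_i|\Theta_i|)^2D$. Also, $\sum_i|\Theta_i|\ge\max(n,K)\ge\sqrt n\ln K$, so Theorem 3 alone already implies the rate of [1].

### 5.1 PROOF

Let $A'$ and $A''$ be independent random subsets of $[n]$, each containing every agent independently with probability $p=n^{-1/2}$. Put $A=A'\cup A''$, so that $\mathbf E|A|\le2\sqrt n$. A set *spans* an edge if it contains both endpoints. For a graph $G$ on $[n]$, define

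$$\pi(G)=\mathbf P(A\text{ spans an edge of }G).$$

Adding edges cannot decrease $\pi$. The argument has three parts:

- *Estimation (Lemma 5).* The rules are accurate before they are transformed.
- *Withdrawals (Lemmas 6, 7 and 9).* The fraction of agents withdrawn is controlled by $\pi$ of nearby conflict graphs.
- *Generalization (Lemmas 8 and 10).* These values of $\pi$ are small at a fresh profile.

Let $\Delta(S)=\sup_{f\in\mathcal F}|\operatorname{err}(f)-\operatorname{err}_S(f)|$, with $\Delta(\varnothing)=1$.

**Lemma 5.** *Every solution of (2) has error at most $\mathrm{OPT}+2\Delta(S)$. For $N\ge1$ we have $\mathbf E\Delta(S)=O(\sqrt{D\ln(MN)/N})$, and with probability at least $1-\delta$,*

$$\Delta(S)\le\mathbf E\Delta(S)+\sqrt{\ln(1/\delta)/(2N)}.$$

*Proof.* A solution has sample error no larger than that of any rule in $\mathcal F_{\rm SP}$, which gives the first claim. Next, $\Delta(S)$ is at most the average over $i$ of the corresponding supremum for $\ell_i$ and $\mathcal F_i$. By symmetrization, Massart's finite-class lemma [13, Chapter 26] and (4), each of these has expectation at most $2\sqrt{2\ln(2(NM^2)^D)/N}$. Finally, changing one profile changes $\Delta(S)$ by at most $1/N$, so McDiarmid's inequality gives the last claim. □

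Call a vertex *heavy* if its degree exceeds $\sqrt n$, and *light* otherwise.

**Lemma 6.** *In any graph $G$ on $[n]$, at most $3n\,\pi(G)$ vertices are heavy, and at most $3n\,\pi(G)$ vertices have a light neighbor.*

*Proof.* Let $c=1-1/e$. We use that $c^2>1/3$ and that $1-e^{-x}\ge cx$ for $x\in[0,1]$.

Suppose there are $h$ heavy vertices. The set $A'$ contains one with probability at least $1-e^{-ph}\ge1-e^{-h/n}\ge ch/n$. Given such an $A'$, fix a heavy vertex in it. The set $A''$ contains one of its neighbors with probability at least $1-e^{-p\sqrt n}=c$. Hence $\pi(G)\ge c^2h/n$.

Now suppose $u$ vertices have a light neighbor. Assign each to one such neighbor, and let $U_j$ be the set assigned to $j$. The sets $U_j$ are disjoint, and $p|U_j|\le1$. The events

$$\{j\in A'\text{ and }U_j\cap A''\ne\varnothing\}$$

depend on disjoint collections of coin flips, so they are independent. The $j$-th has probability at least $p\cdot cp|U_j|=c|U_j|/n$, and each implies that $A$ spans an edge. Therefore $\pi(G)\ge1-e^{-cu/n}\ge c^2u/n$. □

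**Lemma 7.** *At any profile $\theta$, the fraction of agents withdrawn by $\mathbb H[f]$ is at most $6\,\pi(G_f(B_3(\theta)))$.*

*Proof.* By (1), a hub at $\theta$ is heavy in $G_f(B_3(\theta))$. Any other withdrawn agent $i$ conflicts, at some $z\in L_i(\theta)$, with an agent $j$ that is light in $G_f(L_j^+(z))$. By (1) again, $j$ is a light neighbor of $i$ in $G_f(B_1(\theta))$. Apply Lemma 6 to $G_f(B_3(\theta))$ and to its subgraph $G_f(B_1(\theta))$. □

**Lemma 8.** *Suppose $|\Theta_i|\le K$ for all $i$. With probability at least $1-\delta$, every $f$ satisfying the constraints of (2) has*

$$\mathbf E_\theta\,\pi(G_f(B_3(\theta)))=O\left(\frac{\sqrt n\,D\ln(nKMN)+\ln(2/\delta)}N\right).$$

*Proof.* We use the double-sampling bound of Blumer et al. [14]. Suppose a family of events has at most $\Pi$ traces on any $2N$ points, and $\epsilon N\ge8$. Then the probability that some event of measure greater than $\epsilon$ contains none of the $N$ sample points is at most $2\Pi\,2^{-\epsilon N/2}$.

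Fix a nonempty set $A\subseteq[n]$ and consider the events

$$C_{f,A}=\{\theta:A\text{ spans an edge of }G_f(B_3(\theta))\},\qquad f\in\mathcal F.$$

The trace of $C_{f,A}$ on $2N$ profiles is determined by the values of $(f_i)_{i\in A}$ on at most $2N(nK)^3$ profiles. By (4), we may take $\Pi=(2N(nK)^3M^2)^{D|A|}$. If $f$ satisfies the constraints, then $C_{f,A}$ contains no sample point.

Allow failure probability $\delta(2n)^{-|A|}$ for the set $A$. These sum to at most $\delta$ over all nonempty $A$. So with probability at least $1-\delta$, for all $A$ and all such $f$,

$$\mathcal D(C_{f,A})\le\frac2N\Big(|A|\,D\log_2\big(2N(nK)^3M^2\big)+|A|\log_2(2n)+\log_2(2/\delta)\Big).$$

This also holds for $A=\varnothing$. Now average over the random set $A$. The left side becomes $\mathbf E_\theta\,\pi(G_f(B_3(\theta)))$, and $\mathbf E|A|\le2\sqrt n$. □

*Proof of Theorem 3.* Each withdrawal raises the loss by at most $1/n$. By Lemma 7,

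$$\operatorname{err}(\mathbb H[\hat f])\le\operatorname{err}(\hat f)+6\,\mathbf E_\theta\,\pi(G_{\hat f}(B_3(\theta))).$$

Apply Lemmas 5 and 8, each with failure probability $\delta/2$. □

We turn to the randomized mechanism. Let $q=n^8N^3$ and define

$$\rho(\mu,\theta)=\max_{Z\subseteq B_3(\theta),\ |Z|\le q}\ \mathbf E_{f\sim\mu}\,\pi(G_f(Z)).$$

The maximum exists because $\mu$ has finite support and there are finitely many graphs on $[n]$. Crucially, the set $Z$ is small and is chosen before $f$ is drawn.

**Lemma 9.** *For every finitely supported $\mu$,*

$$\operatorname{err}(\mathbb H'[\mu])\le\mathbf E_{f\sim\mu}\operatorname{err}(f)+6\,\mathbf E_\theta\,\rho(\mu,\theta)+2/N.$$

*Proof.* Fix $\theta$, and put $V=\bigcup_iV_i(\theta)$ and $W=\bigcup_iW_i(\theta)$. Neither set depends on the draw of $f$. By (1) and (3),

$$V\subseteq B_3(\theta),\quad |V|\le n^2/\sigma=q,\qquad W\subseteq B_1(\theta),\quad |W|\le n/\tau=n^2N\le q.$$

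Call $f$ *exceptional* if there are $z,w\in W$ and agents $i'\ne j$ that conflict at $w$ but at no point of $V_j(z)$. Since $w\in L_j^+(z)$ by (1), property (3) bounds the probability of this by $\sigma$ for each choice of $(z,w,i',j)$. Thus $f$ is exceptional with probability at most $|W|^2n^2\sigma\le1/N$.

Let $f$ be nonexceptional. Every hub at $\theta$ is heavy in $G_f(V)$. Any other withdrawn agent $i$ conflicts, at some $z\in W_i(\theta)$, with an agent $j$ that is light in $G_f(V_j(z))$. Because $f$ is nonexceptional, every neighbor of $j$ in $G_f(W)$ is also its neighbor in $G_f(V_j(z))$. So $j$ is a light neighbor of $i$ in $G_f(W)$. By Lemma 6, the fraction of agents withdrawn in $f^\circ$ is at most

$$3\pi(G_f(V))+3\pi(G_f(W)).$$

Averaging over $f$, the expected fraction withdrawn is at most $6\rho(\mu,\theta)+1/N$. Step 5 adds at most $1/(N+1)$. The loss is additive across agents, so its expectation depends only on the marginal lotteries. Averaging over $\theta$ completes the proof. □

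**Lemma 10.** *For independent $S\sim\mathcal D^N$ and $\theta\sim\mathcal D$,*

$$\mathbf E\,\rho(\mu_S,\theta)\le\frac{4\sqrt n\,D\log_2((N+1)qM^2)}{N+1}.$$

*Proof.* Fix any profiles $\theta^0,\dots,\theta^N$. Let $\mu_{-k}$ be the ensemble built from all of them except $\theta^k$. Put $\rho_k=\rho(\mu_{-k},\theta^k)$, and let $Z_k$ attain this maximum. By exchangeability, it suffices to show that

$$\sum_{k=0}^N\rho_k\le4\sqrt n\,D\log_2((N+1)qM^2).\tag{5}$$

Let $I$ be a uniformly random subset of $\{0,\dots,N\}$, and let $f^I$ be the solver's output on the profiles indexed by $I$. If $k\in I$, the constraints of (2) make $G_{f^I}(Z_k)$ edgeless. Conditional on $k\notin I$, the rule $f^I$ has distribution $\mu_{-k}$. Hence

$$\mathbf E_I\,\pi(G_{f^I}(Z_k))=\rho_k/2.\tag{6}$$

Fix $A\subseteq[n]$, and let $J_A(f)$ be the set of indices $k$ such that $A$ spans an edge of $G_f(Z_k)$. By (4), the family $\mathcal J=\{J_A(f):f\in\mathcal F\}$ has at most $((N+1)qM^2)^{D|A|}$ members. The set $J_A(f^I)$ is always disjoint from $I$, so

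$$\mathbf E_I\,2^{|J_A(f^I)|}\le\sum_{J\in\mathcal J}2^{|J|}\,\mathbf P(J\cap I=\varnothing)=|\mathcal J|.$$

Jensen's inequality gives

$$\mathbf E_I|J_A(f^I)|\le D|A|\log_2((N+1)qM^2).$$

Now average over the random set $A$. By (6), the left side becomes $\frac12\sum_k\rho_k$. Since $\mathbf E|A|\le2\sqrt n$, this proves (5). □

*Proof of Theorem 4.* (a) By Lemmas 5 and 9, the excess error is at most the nonnegative quantity

$$U=2\,\mathbf E_I\Delta(S_I)+6\,\mathbf E_\theta\,\rho(\mu_S,\theta)+2/N.$$

For fixed $I$, the subsample $S_I$ is i.i.d., so Lemma 5 gives $\mathbf E_S\Delta(S_I)=O(\sqrt{D\ln(MN)/(|I|+1)})$. Also $\mathbf E_I[1/(|I|+1)]\le2/(N+1)$. By Jensen's inequality, the first term of $U$ has expectation $O(\sqrt{D\ln(MN)/N})$. Lemma 10 bounds the second term.

(b) Let $\hat\mu$ be the empirical distribution of $T$ draws from $\mu_S$. The first term of $U$ becomes an average over the drawn subsets and keeps its expectation. For fixed $\theta$, the maximum defining $\rho$ ranges over at most $((nK)^3+1)^q$ sets. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

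$$\mathbf E_{\hat\mu}\,\rho(\hat\mu,\theta)\le\rho(\mu_S,\theta)+\sqrt{\frac{q\ln((nK)^3+1)}{2T}}.$$

For $T=\lceil N^2q\ln((nK)^3+1)\rceil$, the last term is at most $1/N$.

(c) Let $r=\lceil\log_2(2/\delta)\rceil$, and form $r+1$ batches of size $N'=\lfloor N/(r+1)\rfloor$. The claim is trivial if $N'=0$. Build a mechanism from each of the first $r$ batches, with $N'$ in place of $N$. By Markov's inequality and independence, one of them has $U\le2\,\mathbf EU$ with probability at least $1-\delta/2$.

Select the mechanism with the least average expected loss on the last batch. By Hoeffding's inequality, with probability at least $1-\delta/2$, all $r$ averages are within $\sqrt{\ln(4r/\delta)/(2N')}$ of the true errors. The selected mechanism then has excess error at most $2\,\mathbf EU+\sqrt{2\ln(4r/\delta)/N'}$, which is of the stated order. □

### 5.2 A LOWER BOUND FOR DETERMINISTIC TRANSFORMS

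We next show that no other deterministic withdrawal rule can remove $K$ from Theorem 3, or make its dependence on both $n$ and $K$ polylogarithmic. As in [6], the construction places each function's misbehavior at points of probability zero.

A *pairwise decodable code* is a map $C:\{0,1\}^k\to\Sigma^n$ with the following property. For each $t\in[k]$ there is a perfect matching $P_t$ on $[n]$, and for each edge $e=\{i<j\}\in P_t$ there is a function $d_{t,e}$, such that $d_{t,e}(C(x)_i,C(x)_j)=x_t$ for all $x$.

**Theorem 11.** *Given such a code with $n\ge8$, there is an instance with Hamming loss, $m=2n$, $D=1$, $K=k(|\Sigma|^2+1)$ and $\mathrm{OPT}=0$ in which the following holds. For every sample of size $N\le k/2$, problem (2) has a solution $\hat f$ such that every feasible, strategy-proof deterministic rule obtained from $\hat f$ by withdrawals has error at least $1/4$.*

*Proof.* There is no money. Agents are indifferent among items and strictly prefer any item to $\phi$. The target gives item $i$ to agent $i$. Let $Q=|\Sigma|^2+1$, and identify the nonzero elements of $\mathbb Z_Q$ with $\Sigma^2$. A type is a pair $(t_i,u_i)\in[k]\times\mathbb Z_Q$. A profile has *context* $t$ if a strict majority reports $t_i=t$, and its *sum* is $\sum_iu_i$. Under $\mathcal D$, all agents report the same uniform $t$, and the $u_i$ are uniform subject to having sum zero.

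For $c\in\Sigma$, let $f_i^c$ select item $n+\min e$ when all of the following hold, and item $i$ otherwise:

- the profile has a context $t$, and $e$ is the edge of $P_t$ containing $i$;
- the sum is a pair $(a,b)\in\Sigma^2$ with $d_{t,e}(a,b)=1$;
- $c=a$ if $i=\min e$, and $c=b$ if $i=\max e$.

Let $\mathcal F_i=\{f_i^c:c\in\Sigma\}$. At each profile at most one member differs from $i$, so we may take $D=1$. Every rule has zero error.

Consider $f^x=(f_i^{C(x)_i})_{i\in[n]}$. It has a conflict exactly when the profile has a context $t$ with $x_t=1$ and the sum is $(C(x)_i,C(x)_j)$ for some $\{i<j\}\in P_t$. In that case $i$ and $j$ conflict. In particular $f^0\in\mathcal F_{\rm SP}$, so $\mathrm{OPT}=0$. Now let $x_t=1$ exactly for the unsampled contexts. Changing three reports preserves the context of a sampled profile, so $\hat f=f^x$ solves (2).

Let $h$ be feasible, strategy-proof and obtained from $\hat f$ by withdrawals. Whether $h$ withdraws $i$ cannot depend on the report of $i$, since a withdrawn type would otherwise misreport. Fix an unsampled $t$ and an edge $\{i<j\}\in P_t$. Draw $z$ uniformly among the profiles where everyone reports $t$ and the sum is $(C(x)_i,C(x)_j)$. Then $h$ withdraws $i$ or $j$ at $z$.

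Each of $z_{-i}$ and $z_{-j}$ has the same distribution as under $\mathcal D$ conditioned on $t$. So, conditional on $t$, the withdrawal probabilities of $i$ and $j$ under $\mathcal D$ sum to at least one. Summing over $P_t$, the conditional error is at least $1/2$. At least half the contexts are unsampled, which proves the claim. □

Two choices of code give the stated consequences.

- Take $n=8$, $\Sigma=\{0,1\}^k$ and $C(x)=(x,\dots,x)$. Then $\ln K=\Theta(k)$, so $\Omega(\ln K)$ samples are needed even for constant $n$, $m$ and $D$. Theorem 4 is not subject to this restriction.
- Dvir and Gopi [15] give a two-server private information retrieval scheme for $k$ bits with perfect correctness and answers of $k^{o(1)}$ bits. Each server's query is uniform on a common set of size $2^{k^{o(1)}}$. Let $C(x)$ list both servers' answers to all queries. For each index $t$, the query pair has uniform marginals, so by Birkhoff's theorem its support contains a perfect matching. This gives a code with $\ln n+\ln K=k^{o(1)}$, so $\operatorname{polylog}(nK)$ samples do not suffice.

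Theorem 11 concerns guarantees that hold for every solution of (2), as Theorem 3 does. It is not a lower bound for arbitrary learning algorithms.

## 6 APPLICATIONS

### 6.1 ASSIGNMENT PROBLEM WITH MONEY

Let prices be linear in $d$ features of the item and the other agents' reports. This class has $D=O(d\ln d)$ [1, Theorem 6]. Theorem 4 gives excess error $\epsilon$ from

$$\widetilde O\big(d/\epsilon^2+\sqrt n\,d/\epsilon\big)$$

samples. If values lie on a grid of $b$ points per item, the bound of [1] needs order $\alpha nb^md/\epsilon$ samples. Ours is independent of the grid and also covers arbitrary rational values.

For values $v_i(\theta_i,o)\in[0,1]$, one may take $\ell_i(\theta,o)=1-v_i(\theta_i,o)$. The same sample size then brings the expected welfare per agent within $\epsilon$ of the best feasible rule in the class.

### 6.2 ASSIGNMENT PROBLEM WITHOUT MONEY

Let types be rankings of the $m$ items, and let virtual prices be linear in $d$ features. Here $D=O(md\ln(md))$ [1, Theorem 8]. Theorem 4 needs

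$$\widetilde O\big(md/\epsilon^2+\sqrt n\,md/\epsilon\big)$$

samples under any distribution of rankings. Since $\ln K\le m\ln m$, the deterministic mechanism costs one more factor of $m$ in the second term. Both bounds are polynomial, whereas the corresponding term in [1] is $\widetilde O(\alpha n\,m!\,md/\epsilon)$.

## 7 CONCLUSION AND OPEN QUESTIONS

We have shown that learned agent-independent rules can be made exactly feasible by local checks at a cost of $\widetilde O(\sqrt nD/N)$, for any distribution and any countable type spaces. Several questions are not settled here:

- Can a local procedure, possibly randomized, achieve a smaller power of $n$? We have not proved a matching lower bound.
- The mechanism of Theorem 4 is strategy-proof in the sense of stochastic dominance. Can a local procedure attain the same bound with a deterministic mechanism? By Theorem 11, it would have to do more than withdraw agents from an arbitrary solution of (2).
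- For which price classes can (2) and the witness searches be carried out efficiently? As in [1], we take the optimization step as given, and for infinite type spaces our result is purely statistical.

## References

[1] H. Narasimhan and D.C. Parkes. A general statistical framework for designing strategy-proof assignment mechanisms. In *UAI*, 2016.

[2] T. Hashimoto. The generalized random priority mechanism with budgets. Technical report, Yeshiva University, 2016.

[3] T. Wang, Y. Jiang, and D.C. Parkes. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. arXiv:2406.07428, 2024.

[4] R. Maruo, K. Takeuchi, and H. Kashima. Learning neural strategy-proof matching mechanism from examples. arXiv:2410.19384, 2024.

[5] I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for adversarially robust learning. *JMLR*, 23, 2022.

[6] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

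[7] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[8] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[9] J.F. Buss and J. Goldsmith. Nondeterminism within P. *SIAM J. Computing*, 22(3), 1993.

[10] M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 381, 2007.

[11] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

[12] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *J. ACM*, 58(6), 2011.

[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36(4), 1989.

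[15] Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *J. ACM*, 63(4), 2016.
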